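# The Approximation Threshold of Distributionally Robust Hydrothermal Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the multistage hydrothermal scheduling problem with $L_\infty$ ambiguity sets can be solved in polynomial time when the numbers of reservoirs and stages are both unrestricted. Performance is measured by the cost saved through hydroelectric generation. Let $\delta<1$ be the radius of the ambiguity sets divided by the smallest positive empirical frequency. For every fixed $\varepsilon>0$, we compute in randomized polynomial time a policy and a certified value within a factor $1-\delta-\varepsilon$ of the optimum. For $\delta>0$, approximating the value within $1-\delta+\varepsilon$ is NP-hard. The case $\delta=0$ gives a polynomial-time approximation scheme for the risk-neutral problem with any number of parallel reservoirs and arbitrary capacities, costs, and correlations between reservoirs. This scheme cannot be made fully polynomial unless PSPACE $=$ BPP.

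## 1 Introduction

Hydrothermal scheduling is the standard example of the curse of dimensionality in multistage stochastic programming. An operator meets the load over $T$ stages from thermal units and $n$ reservoirs with random inflows. A scenario tree for this problem grows exponentially in $T$, and a grid of storage levels grows exponentially in $n$. Stochastic dual dynamic programming (SDDP) was introduced in response [1] and was later extended to risk-averse models [2].

Whether both exponentials can be avoided has remained unclear. The general bounds for SDDP are exponential in $n$ [3, 4], including the recent bound $O(T\varepsilon^{-(n+1)})$ of Leclère [5]. The dimension-free bound of [6] needs strong convexity and is exponential in $T$. A fully polynomial scheme is known for a single storage device [7]. Another line of work began with optimal stopping [8] and evaluates an iterative method only at the histories where it is needed. In this way Cetin, Chen and Goldberg [9] and Zhang and Jaillet [10] obtain an additive error of order $\varepsilon T$. They assume, respectively, normalized packing constraints with sparse columns, and bounded Lipschitz constants and diameters. In a reservoir system such parameters grow with $n$, with the ratio of storage to inflow, and with the range of costs.

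On the negative side, storage problems are #P-hard to solve exactly [7]. PSPACE-hardness has been shown for multistage programs with decision-dependent probabilities [11] and for online matching with indivisible decisions [12]. Hydrothermal scheduling has neither feature.

In practice the inflow distribution is estimated from data. Huang, Zhou and Guan [13] place an $L_\infty$ ball around the empirical distribution of each stage and obtain a nested risk-averse multistage stochastic program (RMSP); see also [14]. They prove its consistency and solve a one-reservoir instance by SDDP. In their experiments the problem becomes easier as data accumulate and the balls shrink. This raises the question of how the radius affects what any efficient algorithm can achieve.

We answer this question for the hydrothermal model of [13], with accuracy measured relative to the optimal savings from hydroelectric generation. Write $\delta$ for the relative radius.

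1. For $\delta=0$ there is a randomized polynomial-time approximation scheme (Theorem 1). To our knowledge, it is the first scheme for this problem that is polynomial in both $n$ and $T$.
2. For $0<\delta<1$ the approximation threshold is exactly $1-\delta$ (Theorems 2 and 3).
3. Inverse-polynomial accuracy is PSPACE-hard even for $\delta=0$ (Theorem 4). So is approximating the optimal *cost* within any factor, which is why we measure savings.

Our scheme uses the recursive evaluation of [8, 9, 10]. The main new step is to make the number of iterations depend on $\varepsilon$ alone.

Section 2 states the model and rewrites it as an allocation problem. Section 3 develops the algorithms, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Risk-Averse Hydrothermal Scheduling Problem

### 2.1 Problem Formulation

We measure each storage from its minimum level and let $C\in\mathbb R^n_+$ be the vector of usable capacities. The initial storage is added to the first inflow, so $v_0=0$. At stage $t$ the operator observes the inflow $I_t\in\mathbb R^n_+$ and chooses a release $x_t\ge0$ and a storage $v_t$ with

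$$0\le v_t\le C,\qquad v_t+x_t\le v_{t-1}+I_t. \tag{1}$$

The slack in the second inequality is spillage.

**Assumption 1.** All data are rational, the thermal and penalty costs are nonnegative, and each load is at least the total minimum thermal generation.

Let $\Gamma_t(h)$ be the least thermal and penalty cost of meeting the load of stage $t$ with at most $h$ units of hydroelectric energy. This function is convex, nonincreasing and piecewise linear. We also allow turbine limits $\bar x^r_t\in[0,\infty]$, which are infinite in [13] and in our lower bounds. The *savings* of a release are

$$B_t(x)=\Gamma_t(0)-\Gamma_t\Big(\sum_{r=1}^n\min\{x^r,\bar x_t^r\}\Big).$$

The total cost is the constant $\sum_t\Gamma_t(0)$ minus the total savings. The function $B_t$ is concave and nondecreasing, $B_t(0)=0$, and its right partial derivatives satisfy

$$\partial_rB_t(x)\ge\partial_rB_t(x')\quad\text{whenever }x\le x'. \tag{2}$$

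Hence, for $a\ge0$, the increment $B_t(x+a)-B_t(x)$ is nonincreasing in $x$. In particular $B_t$ is subadditive.

The inflow $I_t$ takes values in a listed finite set $\Omega_t$. If the inflows are stagewise independent with laws $f=(f_1,\dots,f_T)$, we write $W(f)$ for the optimal expected savings. The reference law $f^0_t$ consists of the empirical frequencies of at most $N$ observations. As in [13], the ambiguity set is

$$\mathcal D^t=\Big\{f_t\ge0:\ \|f_t-f_t^0\|_\infty\le d_t,\ \sum_{I\in\Omega_t}f_t(I)=1\Big\}.$$

The optimal savings of the RMSP are $W_{\mathcal D}=V_1(0)$, where $V_{T+1}=0$ and

$$V_t(v_{t-1})=\min_{f_t\in\mathcal D^t}\mathbb E_{f_t}\max\{B_t(x_t)+V_{t+1}(v_t):\ (x_t,v_t)\text{ satisfies (1)}\}.$$

A policy *guarantees* $w$ if its expected savings are at least $w$ against every adversary who selects each $f_t\in\mathcal D^t$ after seeing the past. By backward induction, $W_{\mathcal D}$ is the largest amount that a policy can guarantee, with or without randomization. Clearly $W_{\mathcal D}\le W(f^0)$.

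The *relative radius* is $\delta=\max_t d_t/\min\{f_t^0(I):f_t^0(I)>0\}$. Our algorithm uses the ambiguity sets only through the inequality

$$f_t\ge(1-\delta)f_t^0\qquad\text{for all }f_t\in\mathcal D^t. \tag{3}$$

An algorithm *approximates the value within* $c$ if, with probability at least $3/4$, it returns a number in $[cW_{\mathcal D},W_{\mathcal D}]$. The running time of a policy is the time needed to produce all $T$ decisions along an inflow path. The length of the input is denoted by $L$.

### 2.2 Equivalent Reformulation

We label water by its position on the cumulative inflow curve, as in the mass diagram of Rippl [15]. Put $A_t^r=\sum_{s\le t}I_s^r$. The *label* $u>0$ of reservoir $r$ *arrives* at the stage $t$ with $A^r_{t-1}<u\le A^r_t$. The *window* of stage $t$ is

$$\mathcal W_t^r=\big((A^r_{t-1}-C^r)^+,\ A_t^r\big].$$

It depends on the inflows but not on the decisions. Labels of different reservoirs are regarded as distinct. We write $\mathcal W_t$ for the union of the $n$ windows and $\int$ for Lebesgue integration over all labels.

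An *allocation* is a nonanticipative sequence of functions $y_t\ge0$ supported on $\mathcal W_t$. Its releases are $x^r(y_t)=\int_{\mathcal W_t^r}y_t$. Its *usage* is $\ell_t=\sum_{s\le t}y_s$, and we abbreviate $\ell=\ell_T$.

**Proposition 1.** *The releases of feasible policies are exactly the releases of allocations with $\ell\le1$.*

*Proof.* Fix a reservoir. Given a feasible policy, put $O_t=A_t-v_t$ and let $y_t$ be the indicator of $(O_{t-1},O_{t-1}+x_t]$. By (1),
$$(A_{t-1}-C)^+\le O_{t-1}\le O_{t-1}+x_t\le O_t\le A_t .$$
So these intervals are disjoint, and each lies in its window.

Conversely, suppose $\ell\le1$ and set $v_t=\int_{(A_t-C)^+}^{A_t}(1-\ell_t)\in[0,C]$. Since $\ell_{t-1}$ vanishes on the labels arriving at $t$,
$$v_{t-1}+I_t-x(y_t)=\int_{\mathcal W_t}(1-\ell_t)\ge v_t.\qquad\blacksquare$$

A feasible release therefore splits by stage of arrival:

$$x_t=\sum_{s\le t}x_{ts},\qquad 0\le x_{ts}\le I_s,\qquad x_{ts}\le C\ \text{ for }s<t. \tag{4}$$

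This yields a comparison between distributions that does not deteriorate with the horizon.

**Proposition 2.** *If $f'_t\ge(1-\delta)f_t$ for all $t$, then $W(f')\ge(1-\delta)W(f)$.*

*Proof.* Independently over stages, couple $I'_t\sim f'_t$ with $I_t\sim f_t$ and a bit $\chi_t$. The bit has mean $1-\delta$ and is independent of $I_t$, and $I'_t=I_t$ when $\chi_t=1$. An operator who sees $I'_t$ can generate $(I_t,\chi_t)$ by private randomization.

Let this operator simulate an optimal policy for $f$ on $(I_t)$ and release $\sum_s\chi_sx_{ts}$. This is feasible: apply the second part of the preceding proof to the labels that arrive at stages with $\chi_s=1$, and spill all other water. By (2),
$$B_t\Big(\sum_s\chi_sx_{ts}\Big)\ge\sum_s\chi_s\Big[B_t\Big(\sum_{s'\le s}x_{ts'}\Big)-B_t\Big(\sum_{s'<s}x_{ts'}\Big)\Big].$$
Given $(I_1,\dots,I_T)$, the right side has mean $(1-\delta)B_t(x_t)$. $\blacksquare$

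## 3 Solution Approach

In Sections 3.1–3.3 we fix finitely supported rational laws $f$ and put $W=W(f)$. We write $\xi=(I_1,\dots,I_T)$ for an inflow path and $\mathcal F_t$ for the information in $I_1,\dots,I_t$.

The plan is to price the constraints $\ell(u)\le1$ of Proposition 1. Costs may range over many orders of magnitude, so each label needs its own price scale. The scale must be known when the label arrives, and the expected total of the scales must be comparable to $W$. We obtain such scales by spending a small part of the water greedily.

### 3.1 Reserve Policy

Fix $0<\alpha\le1/3$ and put $J_t^r=\min\{I_t^r,C^r\}$. The last $J_t^r$ units of labels arriving at stage $t$ are called *storable*. The other labels arriving at $t$ lie in no later window.

For each reservoir with $C^r>0$, divide the stages into consecutive *epochs*. An epoch is closed as soon as the sum of $\mathbb EJ_t^r$ over it reaches $5C^r$, and the last epoch may remain unclosed. In every epoch this sum is at most $6C^r$. If $Y=\sum J_t^r/C^r$ over a closed epoch, then independence and the bound $e^{-a}\le1-(1-e^{-1})a$ on $[0,1]$ give

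$$\mathbb P(Y<1)\le e\,\mathbb Ee^{-Y}\le e^{1-5(1-1/e)}<1/8. \tag{5}$$

For $j\ge1$, let $\tau_j^r(t)$ be the last stage of the $j$th epoch after the one containing $t$, or $T$ if there is no such epoch. Let $a_t^r\le J_t^r$ be the part of $J_t^r$ that belongs to the first $C^r$ storable units of its epoch.

The reserve policy keeps promised releases $z_1,\dots,z_T\in\mathbb R^n_+$, initially zero. At stage $t$ it does the following for each reservoir $r$.

1. It adds $\alpha I_t^r$ to $z_t^r$.
2. If $C^r>0$, then for $j=1,\dots,T$ it distributes the amount $\alpha2^{-j}a_t^r$ among the $z_s^r$ with $t\le s\le\tau_j^r(t)$. It does so continuously, always raising a coordinate for which $\partial_rB_s(z_s)$ is largest.

The vector $z_t$ is final after stage $t$. Using the promises as they stand at the end of that stage, define
$$\gamma^r_{t0}=\partial_rB_t(z_t),\qquad\gamma_{tj}^r=\max_{t\le s\le\tau_j^r(t)}\partial_rB_s(z_s),\qquad\sigma_t^r=\sum_{j=1}^T2^{-j}\gamma^r_{tj}.$$
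When $C^r=0$ we set $a_t^r=\sigma_t^r=0$.

A label $u$ of reservoir $r$ arriving at $t$ receives the *scale* $\sigma(u)=\sigma_t^r$ if it is storable, and $\sigma(u)=\gamma_{t0}^r$ otherwise. Using the final promises, let
$$\pi(u)=\max\{\partial_rB_s(z_s):u\in\mathcal W_s^r\}.$$
This bounds what the label can earn, per unit, on top of the reserve. The scale is known on arrival, whereas $\pi(u)$ depends on the future. Both are zero for labels that never arrive.

**Proposition 3.**

*(a) The releases $z_t/(3\alpha)$ are feasible on every inflow path.*

*(b) $\Sigma:=\mathbb E\int\sigma\le8W/\alpha$.*

*(c) If $u$ arrives at $t$, then $\mathbb E[\pi(u)^2\mid\mathcal F_t]\le8\sigma(u)^2$. Moreover, $\sigma(u)=0$ implies $\pi(u)=0$.*

*Proof.* (a) Let $o_t$ be the total promised for later stages at the end of stage $t$. The new promises of stage $t$ total at most $2\alpha I_t$, so $o_t+z_t\le o_{t-1}+2\alpha I_t$. Outstanding promises with index $j$ come from at most $j+1$ epochs. Hence $o_t\le\sum_{j\ge1}(j+1)2^{-j}\alpha C=3\alpha C$. Thus $(z,o)/(3\alpha)$ satisfies (1), and so does $(z,o)$.

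(b) By (2), derivatives only decrease as promises are added. Each unit promised at stage $t$ therefore raises $\sum_sB_s(z_s)$ by at least $\gamma_{t0}^r$ in step 1, and by at least $\gamma_{tj}^r$ in step 2. Since $z$ is feasible,

$$W\ge\mathbb E\sum_sB_s(z_s)\ge\alpha\,\mathbb E\sum_{r,t}\big(I_t^r\gamma_{t0}^r+a_t^r\sigma_t^r\big). \tag{6}$$

Fix a reservoir and one of its epochs, and restrict all sums to that epoch. Within it $\sigma_t$ is nonincreasing, because the derivatives decrease and the ranges $[t,\tau_j(t)]$ shrink.

Let $\theta$ be the first stage at which the running sum of $J_t$ reaches $C$. Before $\theta$, or throughout the epoch if there is no such stage, $J_t=a_t$. When $\theta$ exists, independence gives
$$\mathbb E\Big[\sum_{t\ge\theta}J_t\sigma_t\,\Big|\,\mathcal F_\theta\Big]\le(C+6C)\sigma_\theta\le7\sum_{t\le\theta}a_t\sigma_t,$$
where the last step uses $\sum_{t\le\theta}a_t=C$. Hence $\mathbb E\sum J_t\sigma_t\le8\,\mathbb E\sum a_t\sigma_t$. Sum over epochs and reservoirs, and compare (6) with $\int\sigma=\sum_{r,t}[(I_t^r-J_t^r)\gamma^r_{t0}+J_t^r\sigma_t^r]$.

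(c) If $u$ is not storable, then $\pi(u)=\sigma(u)$. Otherwise let $j^*\ge1$ be the least index such that $u$ lies in no window after stage $\tau_{j^*}(t)$. Then $\pi(u)\le\gamma_{tj^*}\le2^{j^*}\sigma(u)$.

If $j^*>j$, the $j$ epochs following that of $t$ are all closed, and each received an inflow below $C$. By (5), this has conditional probability at most $8^{-j}$. The claim follows from $\sum_{j\ge1}4^j8^{-(j-1)}=8$. $\blacksquare$

### 3.2 Algorithm

From now on we discard the labels with $\sigma(u)=0$. On the others we put $\kappa=\pi/\sigma$. Assuming that $1/\varepsilon$ is an integer, set
$$\alpha=\varepsilon/6,\qquad\eta=\varepsilon^2/1440,\qquad K=\eta^{-2},\qquad M=TK.$$

Algorithm 1 defines the policy on all inflow paths at once. Only a small part of this definition will be evaluated. The price of label $u$ in iteration $k$ is $\sigma(u)\lambda^k(u;\xi)$. It may depend on the whole path, so decisions use an estimate of its conditional mean.

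> **Algorithm 1.**
>
> Draw independent inflow paths $\xi^{k,i}$ from $f$, for $0\le k<K$ and $1\le i\le M$. Set $\lambda^0=0$.
>
> For $k=0,\dots,K-1$:
>
> - **Forward allocation.** For $t=1,\dots,T$, put
> $$\hat m_t^k(u)=\frac1M\sum_{i=1}^M\lambda^k\big(u;\,I_1,\dots,I_t,\xi^{k,i}_{t+1},\dots,\xi^{k,i}_T\big).$$
> Let $y_t^k$ maximize, over $y\ge0$ supported on $\mathcal W_t$,
> $$B_t\big(z_t+x(y)\big)-\int\sigma\,\hat m_t^k\,y-\eta\int\sigma\,(\ell^k_{t-1}+y)^2. \tag{7}$$
> - **Price update.** Let $\lambda^{k+1}$ be the pointwise projection of $\lambda^k+\eta(\ell^k-1)$ onto $[0,\kappa]$.
>
> **Output.** Let $\bar y=K^{-1}\sum_ky^k$, with usage $\bar\ell_t$. Put $\tilde y_t=\min\{1,\bar\ell_t\}-\min\{1,\bar\ell_{t-1}\}$. At stage $t$, release $z_t+(1-3\alpha)x(\tilde y_t)$.

The price update is online gradient descent [16]. The last term of (7) makes a label more expensive as it is used within an iteration, in the spirit of the balance rule [17] and the greedy auction rounds of [18]. This term will pay for the second-order term in the regret bound, which could otherwise grow with $n$ and $T$.

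### 3.3 Convergence Property

**Theorem 1.** *The policy of Algorithm 1 is nonanticipative and always feasible. Its expected savings are at least $(1-\varepsilon)W(f)$, and its running time is $L^{O(1)}(T/\varepsilon)^{O(\varepsilon^{-4})}$. The implied constants are absolute.*

*Proof.* Given the sampled paths, all data of (7) are $\mathcal F_t$-measurable. The allocation $\tilde y$ has usage at most one. By Propositions 1 and 3(a), the output is a convex combination of the feasible releases $z/(3\alpha)$ and $x(\tilde y)$, and hence is feasible.

Until Step 4 we hold the sampled paths fixed and take expectations over $\xi$ only. Define
$$\langle g,h\rangle=\mathbb E\int\sigma gh,\qquad\|g\|^2=\langle g,g\rangle,\qquad\mathcal B(y)=\mathbb E\sum_tB_t\big(z_t+x(y_t)\big).$$
Then $\|1\|^2=\Sigma$, and $\|\kappa\|^2\le8\Sigma$ by Proposition 3(c). By (2), any two allocations $y'\le y$ satisfy

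$$\mathcal B(y)-\mathcal B(y')\le\mathbb E\int\pi\,(\ell-\ell'). \tag{8}$$

Let $y^*$ be the allocation of an optimal policy with the discarded labels removed. Those labels have $\pi=0$, so (8) and monotonicity give $\mathcal B(y^*)\ge W$.

*Step 1: one iteration.* Put $m_t^k=\mathbb E[\lambda^k\mid\mathcal F_t]$, $g^k=\ell^k-1$, and
$$e^k(u)=\max_{t:\,u\in\mathcal W_t}|\hat m_t^k(u)-m_t^k(u)|.$$
By concavity, $y_t^k$ remains optimal when the quadratic term of (7) is replaced by its linearization at $y_t^k$. Therefore
$$B_t(z_t+x(y^k_t))-\int\sigma(\hat m_t^k+2\eta\ell^k_t)\,y_t^k\ \ge\ B_t(z_t+x(y^*_t))-\int\sigma(\hat m_t^k+2\eta\ell^k_t)\,y_t^*.$$
We sum over $t$ and take expectations, using three facts.

- Pointwise, $2\sum_t\ell_t^ky_t^k\ge(\ell^k)^2$ and $\sum_t\ell_t^ky_t^*\le\ell^k$.
- Replacing $\hat m^k_t$ by $m_t^k$ on both sides costs at most $\langle e^k,\ell^k+1\rangle$.
- For every allocation, $\sigma y_t$ is $\mathcal F_t$-measurable. Hence $\sum_t\langle m_t^k,y_t\rangle=\langle\lambda^k,\ell\rangle$.

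Since $\lambda^k\ge0$ and $\ell^*\le1$, we obtain
$$\mathcal B(y^k)-\langle\lambda^k,g^k\rangle\ge W+\eta\|g^k\|^2-\eta\Sigma-\langle e^k,g^k+2\rangle.$$
Young's inequality bounds the last inner product by $\frac\eta2\|g^k\|^2+2\eta\Sigma+\|e^k\|^2/\eta$. Thus

$$\langle\lambda^k,g^k\rangle+\frac\eta2\|g^k\|^2\le\mathcal B(y^k)-W+3\eta\Sigma+\frac{\|e^k\|^2}\eta. \tag{9}$$

*Step 2: summation.* Let $\nu=\kappa\,\mathbf 1\{\bar\ell>1\}$. Projection onto $[0,\kappa]$ does not increase the distance to $\nu$, so
$$\frac{\|\lambda^{k+1}-\nu\|^2-\|\lambda^k-\nu\|^2}{2\eta}\le\langle\lambda^k-\nu,g^k\rangle+\frac\eta2\|g^k\|^2.$$
Insert (9) and average over $k$. Since $\|\nu\|^2/(2\eta K)\le4\eta\Sigma$,

$$\frac1K\sum_k\big[\mathcal B(y^k)-\langle\nu,g^k\rangle\big]\ge W-7\eta\Sigma-\frac1{\eta K}\sum_k\|e^k\|^2. \tag{10}$$

*Step 3: truncation.* By concavity, the left side of (10) is at most $\mathcal B(\bar y)-\mathbb E\int\pi(\bar\ell-1)^+$. By (8), this is at most $\mathcal B(\tilde y)$.

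*Step 4: sampling error.* The paths of iteration $k$ are independent of the function $\lambda^k$. Given that function and $\mathcal F_t$, the estimate $\hat m_t^k$ is unbiased with variance at most $\mathbb E[\kappa^2\mid\mathcal F_t]/M$. The weight $\sigma\mathbf 1_{\mathcal W_t}$ is $\mathcal F_t$-measurable. Bounding the maximum of the squared errors by their sum gives
$$\mathbb E\|e^k\|^2\le T\|\kappa\|^2/M\le8\eta^2\Sigma .$$
With (10) and Proposition 3(b), it follows that
$$\mathbb E\,\mathcal B(\tilde y)\ge W-15\eta\Sigma\ge(1-120\eta/\alpha)W=(1-\varepsilon/2)W.$$
Concavity and $B_t\ge0$ give $B_t(z+(1-3\alpha)x)\ge(1-3\alpha)B_t(z+x)$. The expected savings are therefore at least $(1-\varepsilon/2)^2W\ge(1-\varepsilon)W$.

*Step 5: running time.* Evaluating $\lambda^{k+1}$ on one path requires the reserve on that path, $T$ problems (7), and $\lambda^k$ on $TM+1$ paths. A run of the policy thus visits at most $(TM+2)^{K+1}=(T/\varepsilon)^{O(K)}$ paths.

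By induction, all functions of $u$ that occur are step functions. Their breakpoints are among the numbers $A_t^r$ and $(A_t^r-C^r)^+$ of the visited paths. Indeed, (7) is strictly concave, and averaging $y$ over a cell on which the data are constant does not decrease it. So (7) is a convex quadratic program with one variable per cell and $n+1$ further variables that represent $B_t$. It can be solved exactly in polynomial time [19].

It remains to bound the lengths of the numbers. The promises are integer combinations of input numbers and their multiples by $\alpha2^{-j}$, $0\le j\le T$. Hence $z$, $\sigma$, $\kappa$ and the cell lengths have polynomial length.

Once its active constraints are fixed, the solution of (7) is given by a linear system of optimality conditions. The results of earlier programs enter only its right-hand side. By Cramer's rule, each program multiplies a common denominator of all computed numbers by an integer of length $L^{O(1)}(T/\varepsilon)^{O(K)}$. These lengths add over the programs. Magnitudes are controlled by $\lambda^k\le\kappa$ and by comparing (7) with $y=0$. Since $K=O(\varepsilon^{-4})$, the bound follows. $\blacksquare$

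### 3.4 Distributional Robustness

Theorem 1 says nothing about an adversary, whose law on paths can be almost singular with respect to the reference law when $T$ is large. We handle this by running Algorithm 1 on a virtual inflow sequence, in which the operator may replace any inflow by zero. The replacements are chosen by rollout [20]. The argument resembles a tampering attack [21], here carried out by the operator.

**Theorem 2.** *Suppose (3) holds with $\delta<1$, and let $\varepsilon>0$. There is an always feasible randomized policy that guarantees*
$$(1-\delta-\varepsilon)W(f^0)\ \ge\ (1-\delta-\varepsilon)W_{\mathcal D}$$
*whenever $\varepsilon\le1-\delta$. One can also compute a number that, with probability at least $3/4$, is at least $(1-\delta-\varepsilon)W_{\mathcal D}$ and is guaranteed by this policy. Both take time $(LN)^{O(1)}(T/\varepsilon)^{O(\varepsilon^{-4})}$.*

*Proof.* Put $\varepsilon'=\varepsilon/5$ and $W_0=W(f^0)$. Let $\tilde f_t$ be the mixture of $f_t^0$, with weight $1-\delta$, and the zero inflow, with weight $\delta$. Apply Theorem 1 to $\tilde f$ with accuracy $\varepsilon'$, and fix its sampled paths.

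Let $F(\zeta)$ be the savings of the resulting policy on the path $\zeta$. Let $G_t(\zeta_1,\dots,\zeta_t)$ be the mean of $F$ when the remaining inflows follow $\tilde f$. By Theorem 1 and Proposition 2, the mean of $G_0$ over the sampled paths is at least $(1-\varepsilon')(1-\delta)W_0$.

We first bound $F$ on paths whose entries are zero or have positive frequency. Split the releases as in (4). If $\zeta_s\ne0$, consider the policy that sets aside $x_{ts}$ when $I_s=\zeta_s$, releases it at $t$, and does nothing else. It is feasible and earns at least $B_t(x_{ts})/N$ under $f^0$. So $B_t(x_{ts})\le NW_0$, and subadditivity gives

$$0\le F\le T^2NW_0. \tag{11}$$

The robust policy maintains a virtual history $\zeta$. If the actual inflow $I_t$ has frequency zero, it sets $\zeta_t=0$. Otherwise it estimates $G_t(\zeta_{<t},I_t)$ and $G_t(\zeta_{<t},0)$, each from $\lceil T^6N^2/\varepsilon'^2\rceil$ fresh continuations, and picks the $\zeta_t\in\{I_t,0\}$ with the larger estimate. It then releases what Algorithm 1 prescribes for the virtual history. This is feasible because $\zeta_t\le I_t$.

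Whatever law the adversary chooses, (3) writes it as $(1-\delta)f_t^0+\delta q$ for some probability vector $q$. With exact comparisons, the conditional mean of $G_t(\zeta_{\le t})$ would therefore be at least
$$(1-\delta)\,\mathbb E_{f_t^0}G_t(\zeta_{<t},I)+\delta\,G_t(\zeta_{<t},0)=G_{t-1}(\zeta_{<t}).$$
Estimated comparisons lose at most the sum of the two absolute errors. By (11), its mean is at most $\varepsilon'W_0/T$. Summing over $t$ and using $G_T=F$ shows that the policy guarantees $(1-\delta-2\varepsilon')W_0$.

To obtain the number, average $\lceil T^4N^2/\varepsilon'^2\rceil$ independent runs of Algorithm 1 for $f^0$ with accuracy $\varepsilon'$. The bound (11) applies to these runs as well. By Chebyshev's inequality, the average $\hat W$ lies in $[(1-2\varepsilon')W_0,(1+\varepsilon')W_0]$ with probability at least $3/4$. Return $(1-\delta-2\varepsilon')\hat W/(1+\varepsilon')$. $\blacksquare$

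The theorem also gives an efficient finite-sample counterpart of the consistency result in [13].

**Corollary 1.** *Suppose that every scenario has been observed and that the true laws satisfy $f_t^*\in\mathcal D^t$ for all $t$. Then the true expected savings of this policy are at least $(1-2\delta-\varepsilon)W(f^*)$, for all $n$ and $T$.*

*Proof.* Here $f_t^*\le(1+\delta)f_t^0$, so $f_t^0\ge(1-\delta)f_t^*$. Combine Proposition 2 with Theorem 2. $\blacksquare$

## 4 Complexity Analysis

The instances in this section have no thermal units and no turbine limits. Unless stated otherwise, the penalty is one per unit, so savings equal the load served.

### 4.1 Optimality of the Ratio

We use the following form of the PCP theorem with parallel repetition [22, 23, 24]. A *label cover* instance is a bipartite graph whose right vertices all have the same degree, with a map $p_e:[R]\to[R]$ on each edge. An assignment $a$ of colors in $[R]$ to the vertices satisfies the edge $e=(i,v)$ if $p_e(a_i)=a_v$. For every $s>0$ there is an $R$ for which it is NP-hard to distinguish two cases:

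- YES: some assignment satisfies all edges.
- NO: every assignment satisfies at most a fraction $s$ of the edges.

**Theorem 3.** *Fix a rational $\delta\in(0,1)$ and consider instances of relative radius $\delta$.*

*(a) For every $\varepsilon>0$, approximating the value within $1-\delta+\varepsilon$ is NP-hard, even with $N$ bounded by a constant.*

*(b) Unless NP $\subseteq$ BPP, no polynomial-time policy guarantees $(1-\delta/7)W_{\mathcal D}$ on all instances, even if no value has to be reported.*

*(c) If each random stage has just two scenarios, both of frequency $1/2$, approximating the value within $1-\delta/100$ is still NP-hard.*

*Proof.* (a) Choose a large constant $k$, then $s$ with $k^2s$ small, and then a constant $m$ with $R/\sqrt m$ small. Following Feige's multi-prover system [24], call $(v,e_1,\dots,e_k)$ a *star* if all $e_l$ meet the right vertex $v$. Repetitions are allowed. Let $\Theta$ be the number of stars.

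Create a reservoir $j$ for each pair of a star and a color $b$. For a left vertex $i$ and a color $a$, let $\phi_{ia}(j)$ count the positions $l$ of that star for which $e_l$ meets $i$ and $p_{e_l}(a)=b$. Put $\bar\phi(j)=R^{-1}\sum_{i,a}\phi_{ia}(j)$, so that $\sum_j\bar\phi(j)=k\Theta$. Reservoir $j$ starts empty and has capacity $(1-\delta)\bar\phi(j)+\delta$.

Each left vertex $i$ receives $m$ stages with zero load. In each of them, color $a$ brings the inflow $\phi_{ia}/m$. The sample space contains, for each color, one scenario of frequency $1/R$ and $R$ copies of frequency zero. All scenarios are made distinct by their inflow to an extra reservoir of capacity zero. The radius is $\delta/R$.

The laws on colors available to the adversary are exactly $(1-\delta)/R+\delta q(a)$, where $q$ is a probability vector. Indeed, each observed scenario keeps mass at least $(1-\delta)/R$. Conversely, one may leave exactly this mass on it and put $\delta q(a)/R$ on each of its copies.

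A final stage has no inflow and load $k\Theta$. It is optimal to store as much as possible, so the savings equal the amount $X$ in storage before that stage.

Let $q_i$ be the average of the vectors $q$ chosen in the stages of vertex $i$. It may be random. The total inflow to $j$ is
$$(1-\delta)\bar\phi(j)+\delta\sum_{i,a}q_i(a)\phi_{ia}(j)+\Delta_j,$$
where $\Delta_j$ is a sum of martingale differences. If $i$ occupies $k_i$ positions of the star, then $\mathbb E\Delta_j^2\le\sum_im(k_i/m)^2\le k^2/m$. Consequently

$$\mathbb E\Big|\frac X{k\Theta}-(1-\delta)-\delta H(q)\Big|\le\frac R{\sqrt m},\qquad H(q)=\frac1{k\Theta}\sum_j\min\Big\{1,\sum_{i,a}q_i(a)\phi_{ia}(j)\Big\}. \tag{12}$$

The function $H$ is concave, so it attains its minimum at an assignment of colors to the left vertices. There $kH$ is the mean number of distinct projected colors in a random star.

In the YES case the minimum is $1/k$. In the NO case two given positions of a random star have the same projected color with probability at most $s$. Otherwise, coloring each right vertex by the projection along a random incident edge would satisfy more than a fraction $s$ of the edges on average. Hence $H\ge1-k^2s$.

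Thus $W_{\mathcal D}/(k\Theta)$ is at most $1-\delta+1/k+R/\sqrt m$ in the YES case and at least $1-k^2s-R/\sqrt m$ in the NO case. This proves (a).

(b) Rescale so that $k\Theta=1$, and write $o(1)$ for the errors above. Add a full reservoir of capacity $\delta$ and a first stage with load $\delta$ and penalty $1/2$. Let $\beta\delta$ be the expected load that a policy serves in that stage.

In the YES case, keeping the extra water guarantees $1-o(1)$ by (12). Against the satisfying assignment, the policy earns at most $1-\beta\delta/2+o(1)$. In the NO case, releasing the extra water guarantees $1+\delta/2-o(1)$, while the policy earns at most $1+\beta\delta/2$.

A guarantee of $(1-\delta/7)W_{\mathcal D}$ therefore forces $\beta\le2/7+o(1)$ in the first case and $\beta\ge4/7-o(1)$ in the second. Sampling the first decision distinguishes them.

(c) Take a graph with edge set $E$ and maximum cut size $c\ge|E|/2$. Give each vertex $m$ stages with zero load, scenarios $+$ and $-$, and radius $\delta/2$. Each edge $ij$ has two empty reservoirs of capacity one. The first receives $1/m$ from every $+$ of $i$ and every $-$ of $j$. The second receives $1/m$ from the opposite outcomes. The final load is $2|E|$.

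Write the average probability of $+$ at vertex $i$ as $(1+\delta q_i)/2$, with $q_i\in[-1,1]$. Up to martingale errors, edge $ij$ stores $2-\delta|q_i-q_j|/2$. As in (a),
$$\big|W_{\mathcal D}-(2|E|-\delta c)\big|\le2|E|/\sqrt m .$$
If $w$ approximates the value within $1-\delta/100$, then $(2|E|-w)/\delta$ lies between $(1-o(1))c$ and $(1.04+o(1))c$ as $m$ grows. Estimating $c$ within any factor below $17/16$ is NP-hard [25]. $\blacksquare$

### 4.2 Hardness of High Accuracy

**Theorem 4.** *There is a polynomial $p$ for which it is PSPACE-hard to distinguish optimal cost $0$ from optimal cost at least $1/p(L)$. This holds for any prescribed radii, including zero, with unit capacities, inflows in $\{0,1\}^n$, uniform reference laws, and integer loads at most $n$. Consequently, unless PSPACE $=$ BPP, the cost has no polynomial-time approximation within any factor, and the savings have no fully polynomial approximation scheme.*

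*Proof.* We encode the interactive proof for quantified Boolean formulas [26, 27] in the empty space of the reservoirs.

*Step 1: the protocol.* From a quantified 3-CNF formula one can compute in polynomial time an integer $P$, a prime field $\mathbb F$ with $6P\le|\mathbb F|\le12P$, and polynomial-time maps $\psi_1,\dots,\psi_P$ with the following property. For each sequence of challenges $\omega=(\omega_0,\dots,\omega_{P-1})\in\mathbb F^P$, there are univariate polynomials $\varphi_0,\dots,\varphi_P$ of degree at most three such that:

- $\varphi_i$ depends only on $\omega_0,\dots,\omega_{i-1}$;
- $\varphi_0$ is the truth value of the formula, and $\varphi_P=1$;
- $\psi_i$ reads a fixed set of at most three of $\omega_0,\dots,\omega_{i-1}$, and

$$\varphi_{i-1}(\omega_{i-1})=\psi_i(\varphi_i,\omega). \tag{13}$$

This is Shen's protocol [27] with two adjustments, one for the degree and one for the final evaluation.

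First replace the occurrences of each variable by new innermost existential variables, tied to it by a cycle of implications. Every variable then occurs at most three times. The product of the arithmetized clauses has degree at most three in each variable.

After each quantifier, insert linearization operators for all variables quantified so far. Round $i$ removes the next operator. The polynomial $\varphi_i$ is the remaining expression as a function of that operator's variable, which is then set to $\omega_i$. For $\forall$, $\exists$ and linearization, $\psi_i$ is respectively
$$\varphi(0)\varphi(1),\qquad1-(1-\varphi(0))(1-\varphi(1)),\qquad(1-\omega')\varphi(0)+\omega'\varphi(1),$$
where $\omega'$ is the previous value of the variable.

Finally, append one round per clause. There $\varphi_i$ is the constant equal to the product of the later clauses at the final assignment. The map $\psi_i$ multiplies $\varphi(0)$ by the value of the current clause.

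*Step 2: the instance.* All reservoirs start empty. For $0<i<P$, group $G_i$ has one reservoir for each polynomial of degree at most three. Groups $G_0$ and $G_P$ have one reservoir each, for the polynomial $1$. For $0\le i<P$, group $H_i$ has one reservoir for each element of $\mathbb F$. Let $n_0$ be the number of these reservoirs. There are also five spare reservoirs.

The groups receive one stage each, in the order $G_0,H_0,G_1,\dots,H_{P-1},G_P$. In the stage of $G_i$, each of its reservoirs receives one unit, and the load is one. In the stage of $H_i$, each of its reservoirs except a uniformly random one, $\omega_i$, receives one unit, and the load is zero. Let $h(S)$ be the empty space in a set $S$ of reservoirs after all these stages.

A *test* $(S,k)$ asks that $h(S)\le k$. There are two kinds.

- Each group gives a test with $k=1$.
- For $i\ge1$, let $Q_i$ consist of $i-1$ and the indices read by $\psi_i$. Each $\varphi\in G_i$ and $a\in\mathbb F^{Q_i}$ give a test with $k=|Q_i|+1\le5$. Its set consists of $\varphi\in G_i$, the reservoirs $a_j\in H_j$ for $j\in Q_i$, and all $\varphi'\in G_{i-1}$ with $\varphi'(a_{i-1})\ne\psi_i(\varphi,a)$.

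The number $\Theta$ of tests is polynomial. The next stage has zero load and selects a test uniformly at random. One unit flows into each non-spare reservoir outside $S$ and into $k$ of the spare reservoirs. The last stage has no inflow and load $n_0$. Its least possible shortfall is $(h(S)-k)^+$.

*Step 3: true formulas.* Serve the load in the stage of $G_i$ from reservoir $\varphi_i$. This is nonanticipative, and it leaves exactly one empty reservoir in each group. A test of the second kind could fail only if $\varphi=\varphi_i$, $a$ agrees with $\omega$, and $\varphi_{i-1}(\omega_{i-1})\ne\psi_i(\varphi_i,\omega)$. This contradicts (13). The cost is therefore zero on every path.

*Step 4: false formulas.* Consider any policy under the reference law. Let $U$ be the load left unserved before the test, and let $Y$ be the sum of $(h(S)-k)^+$ over all tests. The expected cost is at least $\mathbb EU+\mathbb EY/\Theta$.

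Let $h_i$ describe the empty space in $G_i$ at the end of its own stage. Afterwards this space can only grow, so $h_i\le h$. At the end of that stage the first $2i+1$ groups have empty space at least $2i+1-U$. The first $2i$ of them have at most $2i+Y$. Hence

$$1-U-Y\le h_i(G_i)\le1+Y. \tag{14}$$

Apply the test with $\varphi=\varphi_i$ and $a$ given by $\omega$. The reservoirs $\omega_j\in H_j$ are completely empty, so (13) and (14) give
$$h_i(\varphi_i)\le h_{i-1}\big(\{\varphi':\varphi'(\omega_{i-1})=\varphi_{i-1}(\omega_{i-1})\}\big)+U+2Y.$$
Both $h_{i-1}$ and $\varphi_{i-1}$ are fixed before $\omega_{i-1}$ is drawn. Distinct polynomials of degree at most three agree in at most three points. Therefore
$$\mathbb Eh_i(\varphi_i)\le\mathbb Eh_{i-1}(\varphi_{i-1})+\frac3{|\mathbb F|}(1+\mathbb EY)+\mathbb E(U+2Y).$$

The formula is false, so $\varphi_0=0$ has no reservoir and $h_0(\varphi_0)=0$. On the other hand, $h_P(\varphi_P)=h_P(G_P)\ge1-U-Y$. Summing over $i$ and using $|\mathbb F|\ge6P$ gives $\mathbb E(U+Y)\ge1/(4P+3)$.

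The expected cost is thus at least $1/((4P+3)\Theta)$, and a positive radius cannot lower it. Since the total load is polynomial, the relative gap in savings is also inverse-polynomial. $\blacksquare$

## 5 Conclusion

At every fixed relative accuracy in savings, risk-neutral hydrothermal scheduling with parallel reservoirs can be solved in time polynomial in both the number of reservoirs and the horizon. The remaining obstacle is high accuracy, which is PSPACE-hard. Under distributional ambiguity, the threshold for approximating the optimal value is exactly $1-\delta$. More data therefore improve what can be computed efficiently, which gives a complexity-theoretic counterpart to the behavior observed in [13].

The exponent in Theorem 1 is large, and we do not propose the scheme as a practical substitute for SDDP. Our algorithms do not cover river cascades, where the windows of Section 2.2 depend on upstream decisions. The sharp lower bound concerns the optimal value and uses scenarios of zero empirical frequency. When every scenario has been observed, or when no value has to be reported, we have shown that the unavoidable loss is of order $\delta$, but its exact constant remains open.
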